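# Packing Dynamic Programs with Arbitrarily Many Cardinality Constraints of Low Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a packing problem on $n$ items is solved exactly by a polynomial-time packing dynamic program (DP), and that $M$ cardinality constraints are added to it. Armbruster, Grandoni, Tinguely, and Wiese gave a randomized $(1+\varepsilon)$-approximation for the resulting problem. Up to polynomial factors, its running time is $(\log(Mn)/\varepsilon)^{O(M)}$, which gives a PTAS for $M=O(\log n/\log\log n)$.

We replace the number of constraints in the exponent by the *rank* $r$ of the constraint matrix, and we remove $n$ from the base. Our algorithm is deterministic, violates no constraint, and runs in time $(\log(2M/r)/\varepsilon)^{O(r)}$, up to polynomial factors. It is a PTAS for *any* number of cardinality constraints of rank $O(\log n/\log\log n)$. It is also a PTAS for $O(\log n)$ unrestricted cardinality constraints, which matches the known lower bound under the Gap Exponential-Time Hypothesis (Gap-ETH).

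For budget constraints we obtain optimal profit in the same running time, using $(1+\varepsilon)$-resource augmentation. Finally, we show under Gap-ETH that for $M=r$ our bound $(1/\varepsilon)^{O(r)}$ is optimal up to the constant in the exponent.

## 1 Introduction

An instance of a packing problem Pack consists of a set $I$ of $n$ items with profits $p(i)\in\mathbb N$ and an implicitly given, downward closed family $\mathcal F\subseteq 2^I$. The task is to find $S\in\mathcal F$ maximizing $p(S):=\sum_{i\in S}p(i)$. Algorithms for such problems often rest on a DP in which each decision selects some items and leaves some independent subproblems. The textbook DP for Knapsack is the simplest example. Following Armbruster, Grandoni, Tinguely, and Wiese [1], we call these *packing DPs* (see Section 2).

Quotas and shared resources lead to further constraints that the DP does not know about. A *budget constraint* $h$ requires $\sum_{i\in S}a_{i,h}\le b_h$, for integers $a_{i,h}\ge0$ and $b_h\ge1$. It is a *cardinality constraint* if all $a_{i,h}\in\{0,1\}$, so that it reads $|S\cap I_h|\le b_h$ for some $I_h\subseteq I$. We write $\text{Pack}^+_B$ and $\text{Pack}^+_C$ for Pack with $M$ budget or cardinality constraints, respectively. An optimal solution and its profit are denoted by $\mathsf{OPT}^+$ and $\mathsf{opt}^+$.

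The main theorem of [1] turns an exact packing DP into a randomized $(1+\varepsilon)$-approximation for $\text{Pack}^+_C$, with an overhead of $(\log(Mn)/\varepsilon)^{O(M)}$. This is polynomial for $M=O(\log n/\log\log n)$. For *unary* DPs, in which each decision leaves a single subproblem, that paper reaches $M=O(\log n/\log\log\log n)$. It reaches $M=O(\log n)$ if, in addition, the sets $I_h$ are disjoint. It also rules out a PTAS for $M=\omega(\log n)$ under Gap-ETH.

These bounds charge for every constraint, even when the constraints are strongly dependent. Let $r\ge1$ be the rank of the matrix $(a_{i,h})$. The exact values of $r$ independent rows determine all the others, but storing them costs $n^{O(r)}$ already for cardinality constraints. Enforcing only $r$ independent constraints does not work either, because the other rows may be combinations of them with large coefficients of both signs. This motivates the following question.

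*How many constraints can a packing DP absorb at a loss of $1+\varepsilon$, and can their rank take the place of their number?*

### 1.1 Our Results

Throughout, logarithms are binary, $\tilde n$ is the bit length of the input including the constraints, and
$$L:=\lceil\log(2M/r)\rceil .$$

**Theorem 1.1.** *Let Pack have an exact packing DP with running time $T$, and let $\varepsilon\in(0,1/2]$. For $M$ cardinality constraints of rank $r$, a feasible $(1+\varepsilon)$-approximate solution to $\text{Pack}^+_C$ can be computed deterministically in time $(L/\varepsilon)^{O(r)}(\tilde nT)^{O(1)}$.*

All hidden constants are absolute. We have $L^r\le(2M/r)^r\le e^{2M}$, and also $L^r\le r!\,e^L\le r^r(4M)^2$. Hence the running time is at most
$$\min\{(1/\varepsilon)^{O(M)},\ (r/\varepsilon)^{O(r)}\}\cdot(\tilde nT)^{O(1)}.$$

**Corollary 1.2.** *If Pack has an exact polynomial-time packing DP, then $\text{Pack}^+_C$ has a deterministic PTAS in each of the following cases:*

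1. *$M$ is arbitrary and $r=O(\log n/\log\log n)$;*
2. *$M=(\log n)^{O(1)}$ and $r=O(\log n/\log\log\log n)$;*
3. *$M=O(\log n)$.*

The DP need not be unary, and the constraints may overlap. Case 3 closes the gap between Theorems 1.1 and 1.3 of [1]. Cases 1 and 2 allow far more constraints than that lower bound permits without an assumption on the rank.

For $M=r$, the overhead in Theorem 1.1 is $(1/\varepsilon)^{O(r)}$. We show that this is the right dependence on both parameters.

**Theorem 1.3.** *Assume the (Randomized) Gap-ETH. There are constants $c,\varepsilon_0>0$ and a packing problem with an exact polynomial-time unary packing DP for which the following holds. For no fixed $\varepsilon\in(0,\varepsilon_0]$ does $\text{Pack}^+_C$ have a (randomized) $(1+\varepsilon)$-approximation with running time $(1/\varepsilon)^{cM}\tilde n^{O(1)}$. This holds even for unit profits and disjoint nonempty sets $I_h$, where $M=r$.*

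We do not know whether the factor $L^{O(r)}$ is needed when $M$ is much larger than $r$.

Under Gap-ETH, $\omega(1)$ general budget constraints admit no PTAS [1, Theorem 1.4]. As in [1], we therefore allow resource augmentation or restrict the coefficients.

**Theorem 1.4.** *Let Pack have an exact packing DP with running time $T$, let $\varepsilon\in(0,1/2]$, and consider $M$ budget constraints of rank $r$. The following can be computed deterministically.*

1. *In time $(L/\varepsilon)^{O(r)}(\tilde nT)^{O(1)}$, a set $S\in\mathcal F$ with $p(S)\ge\mathsf{opt}^+$ and $\sum_{i\in S}a_{i,h}\le(1+\varepsilon)b_h$ for all $h$.*
2. *In time $(\Delta L/\varepsilon)^{O(r)}(\tilde nT)^{O(1)}$, a feasible $(1+\varepsilon)$-approximate solution, provided that $\Delta\ge1$ is an integer with*
$$a_{i,h}\le\max\Big\{\Delta,\ \frac{\varepsilon\, b_h}{32\ln(4M)}\Big\}\qquad\text{for all } i,h .$$

Theorem 1.1 follows from part 2 with $\Delta=1$. Besides being faster than [1, Theorem 1.5], part 1 loses no profit, and part 2 relaxes the threshold for small coefficients from order $\varepsilon^3b_h/\log M$ to order $\varepsilon b_h/\log M$.

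### 1.2 Our Techniques

The algorithm of [1] attaches a randomized counter to each constraint. We instead reduce the number of constraints recursively. Scale all budgets to $1$. For each subproblem we compute a short list of solutions with the following property: every solution within budget has a substitute in the list that is at least as profitable and uses at most $\varepsilon$ more of each budget.

*Fewer constraints for small pieces.* Cut an unknown solution into $(M/(\varepsilon k))^{O(1)}$ small pieces, for a parameter $k\le r$, and replace the pieces one at a time. We show that each replacement has to respect only $3k+1$ constraints:

- sums over at most $k$ groups of rows, which keep the error of one replacement small;
- at most $k$ rows on which the piece may be large;
- the $k$ rows with the largest error so far;
- one weighted sum of rows, which controls an exponential potential of the error.

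These constraints depend on the accumulated error, which the algorithm does not know. However, this error lies in the $r$-dimensional column space, and a coarse approximation of it suffices. We can therefore try all $(L/\varepsilon)^{O(r)}$ possibilities and recurse on each. The recursive calls need higher precision, but the number of constraints drops fast enough to pay for it.

*Reassembling the pieces.* We join the substitutes along a tree of depth $O(L+\log(1/\varepsilon))$ and prune the lists after each level. The pruning radius is proportional to a suitable *mass* of the partial solution, so the total error of a level does not grow with its number of nodes. A volume argument bounds the length of the pruned lists.

*Exact feasibility.* Delete a random $\Theta(\varepsilon)$-fraction of $\mathsf{OPT}^+$. Most cardinality constraints with budget $\Omega(L/\varepsilon)$ then have slack. The remaining ones are so few that we can guess them and count them exactly. For smaller budgets we make the additive error less than $1$, and integrality gives feasibility.

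### 1.3 Applications

Our theorems have the same hypothesis on the DP as those of [1], so the transfer to approximation algorithms in [1, Section 1.3] applies. Suppose that a packing DP optimizes exactly over a downward closed family $\mathcal F'\subseteq\mathcal F$, and that each $S\in\mathcal F$ has a subset in $\mathcal F'$ of profit at least $p(S)/\beta$. Such a subset of $\mathsf{OPT}^+$ satisfies the added constraints. Hence we obtain a $\beta(1+\varepsilon)$-approximation in all cases of Corollary 1.2. The applications in [1] include Knapsack, Independent Set of Rectangles, and two-dimensional Knapsack.

Low rank arises, for instance, when a budget must hold in many scenarios and costs follow a factor model $a_{i,h}=\langle f_i,g_h\rangle$ with $f_i,g_h\in\mathbb R^r$. The vectors $f_i,g_h$ may have entries of both signs and need not be given.

### 1.4 Other related work

The closest work is [1]. From it we take the model, the exact counters, the random deletion of items, and the outline of the hardness reduction. Bamas, Li, and Rohwedder [3] add polynomially many packing constraints to a DP, with violation $n^{\varepsilon}\,\mathrm{polylog}\,n$ in time $n^{O(1/\varepsilon)}$. For integer programs, Brinkop et al. [5] study few constraints under resource augmentation, and Dhar, Randolph, and Węgrzycki [8] study polyhedral constraints on a low-dimensional image. Our lists are an additive variant of approximate Pareto sets [15] that are exact in one objective [11].

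Several of our tools are known. Balancing a computation by subtrees with a hole is the idea behind classical depth reduction [18], and a similar step appears in [3]. Rounding DP values along a shallow tree is used in [13]. Controlling an exponential potential through one weighted constraint is the method of [19]. Treating the few most endangered rows separately comes from discrepancy theory [14, 17]. Lemma 3.3 combines volumetric spanners [4, 10] with the volume bound for intersections of slabs [2, 9]. Nets as in Lemma 3.4 are constructed in [7]. We include short proofs of both lemmas.

## 2 Formalization of Packing Dynamic Programs

We use the model of [1]. A *packing DP* has a partially ordered set of states with a root $s_0$. A base state has value $0$. Every other state $s$ has a nonempty set of choices. A choice $c$ specifies a set $I(c)\subseteq I$ and states $s_{c,1},\dots,s_{c,d(c)}$ smaller than $s$, and
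$$\mathsf{opt}(s)=\max_c\Big\{p(I(c))+\sum_j\mathsf{opt}(s_{c,j})\Big\}.$$
States and choices do not depend on the profits, and they can be listed in time $T$. The DP is *exact* if $\mathsf{opt}(s_0)=\max_{S\in\mathcal F}p(S)$ for all profits. It is *unary* if $d(c)=1$ for all choices $c$.

We work with a normal form. A *binary program* has partially ordered states, a root, and *productions* of two kinds:

- $s\to Y$, where $Y\subseteq I$ and $|Y|\le1$;
- $s\to s's''$, where $s',s''$ are smaller than $s$ and their order is immaterial.

A *derivation* of $s$ is a binary tree labeled by states, with root label $s$. Each inner node follows a production of the second kind, and each leaf carries a set $Y$ given by a production of the first kind. The program is *proper* if no derivation of the root contains an item twice.

**Lemma 2.1** (cf. [1, Lemmas 3.1–3.3]). *An exact packing DP can be converted in time $(nT)^{O(1)}$ into a proper binary program whose root derives exactly the sets in $\mathcal F$.*

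*Proof.* Give each base state the production to $\emptyset$. For each item $i$, add a state $e_i$ with productions to $\{i\}$ and to $\emptyset$. Replace each choice $c$ by a chain of binary productions that generates its child states, the states $e_i$ for $i\in I(c)$, and one dummy base state.

Counting items with multiplicity, the maximum profit of a derivation of the root is $\mathsf{opt}(s_0)=\max_{S\in\mathcal F}p(S)$. By scaling and continuity, this holds for all real $p\ge0$.

Taking $p$ to be the indicator of one item shows that the program is proper. The indicator of a derived set shows that this set is contained in a member of $\mathcal F$, so it belongs to $\mathcal F$. The indicator of $S\in\mathcal F$ shows that a superset of $S$ is derived. Using the productions $e_i\to\emptyset$, we derive $S$ itself. ∎

Fix a proper binary program, and delete all states that occur in no derivation of the root. A *context* from $s$ to $t$ is defined like a derivation of $s$, except that one leaf, the *hole*, has label $t$ and uses no production. Every derivation and every context extends to a derivation of the root, so it contains no item twice.

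A *symbol* $q$ is a state $s$ or a pair $(s,t)$ of states. Let $\mathcal F_q$ be the family of item sets of the corresponding derivations or contexts. Writing $\oplus$ for the family of pairwise unions, we have $\mathcal F_{(s,s)}=\{\emptyset\}$ and, for $t\neq s$,
$$\mathcal F_s=\{Y:s\to Y\}\cup\bigcup_{s\to s's''}\mathcal F_{s'}\oplus\mathcal F_{s''},\qquad \mathcal F_{(s,t)}=\bigcup_{s\to s's''}\mathcal F_{(s',t)}\oplus\mathcal F_{s''}.\tag{2.1}$$
In particular, the members of $\mathcal F_q$ with at most one item can be listed in polynomial time.

A *pattern* is a tuple of symbols of one of the following forms:

- (a) $(q;\,q)$;
- (b) $(s;\,(s,u),u)$;
- (c) $(s;\,(s,u),u',u'')$, where $u\to u'u''$;
- (d) $((s,t);\,(s,u),(u',t),q_1,\dots,q_j)$, where $u\to u'u''$ and $(u'';q_1,\dots,q_j)$ has form (a), (b), or (c).

There are polynomially many patterns $(q;q_1,\dots,q_\ell)$, and each has $\ell\le5$. By gluing trees, any sets $S_j\in\mathcal F_{q_j}$ are pairwise disjoint and their union is in $\mathcal F_q$.

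**Lemma 2.2.** *Let $\mu$ be a nonnegative additive weight on the items, and let $S\in\mathcal F_q$. There are a pattern $(q;q_1,\dots,q_\ell)$ and a partition of $S$ into sets $S_j\in\mathcal F_{q_j}$ such that each part satisfies $|S_j|\le1$ or $\mu(S_j)\le\mu(S)/2$.*

*Proof.* If $\mu(S)=0$, use (a). Assume now that $\mu(S)>0$.

If $q$ is a state, take a derivation of $S$ and a lowest node whose subtree weighs more than $\mu(S)/2$. Let $u$ be its label. Use (b) if this node is a leaf, and (c) otherwise.

If $q$ is a pair, take a context for $S$. Let $D_1,D_2,\dots$ be the derivations hanging off the path from the root to the hole, in this order. Let $j$ be the first index for which $D_1,\dots,D_j$ together weigh more than $\mu(S)/2$. The contexts above and below the attachment of $D_j$ each weigh at most $\mu(S)/2$. Split $D_j$ by the previous case and use (d). ∎

## 3 Algorithm for Constraints of Low Rank

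Let $A$ be a nonnegative rational matrix with rows $A_1,\dots,A_m$ and one column per item. The *load* $A(S)\in\mathbb R^m$ of a set $S$ is the sum of its columns. Vectors are compared coordinatewise, and $[m]:=\{1,\dots,m\}$. We write $\mathrm{poly}$ for a polynomial of absolute constant degree in the size of the program and the bit length of $A$.

A *table* $\mathcal R$ consists of a list $\mathcal R(q)\subseteq\mathcal F_q$ for each symbol $q$. It is an *$\varepsilon$-table for $A$* if, for every $q$ and every $S\in\mathcal F_q$ with $A(S)\le\mathbf 1$, some $S'\in\mathcal R(q)$ satisfies
$$p(S')\ge p(S)\qquad\text{and}\qquad A(S')\le A(S)+\varepsilon\mathbf 1 .$$

**Theorem 3.1.** *Let $\operatorname{rank}A\le r$ with $1\le r\le m$, let $L=\lceil\log(2m/r)\rceil$, and let $\varepsilon\in(0,1/2]$. For any proper binary program, an $\varepsilon$-table for $A$ can be computed deterministically in time $(L/\varepsilon)^{O(r)}\,\mathrm{poly}$.*

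Part 1 of Theorem 1.4 follows directly. We divide row $h$ by $b_h$, which preserves the rank, and return the most profitable set of load at most $(1+\varepsilon)\mathbf 1$ in the list of the root.

We prove Theorem 3.1 in Sections 3.1–3.3, assuming without loss of generality that $1/\varepsilon$ is an integer.

### 3.1 A Slow Approximate DP

Standard rounding provides the base case of our recursion.

**Lemma 3.2.** *An $\varepsilon$-table for $A$ can be computed in time $(n/\varepsilon)^{O(m)}\,\mathrm{poly}$.*

*Proof.* Round the entries of $A$ up to multiples of $\varepsilon/n$, obtaining $\tilde A$. Evaluate (2.1) bottom-up. For each symbol and each value of $\tilde A(\cdot)$ in $[0,1+\varepsilon]^m$, keep one most profitable set. If $A(S)\le\mathbf1$, then the set $S'$ kept for the value $\tilde A(S)$ satisfies $p(S')\ge p(S)$ and $A(S')\le\tilde A(S)\le A(S)+\varepsilon\mathbf1$. ∎

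### 3.2 Discretizing the Column Space

Let $V\subseteq\mathbb R^m$ be the column space of $A$, and let $r$ and $L$ be as in Theorem 3.1. The first lemma will bound the length of our lists.

**Lemma 3.3.** *In polynomial time one can find a multiset $C$ of $3r$ row indices with the following property. For every $\xi\in(0,1]$, any subset of $\{x\in V:\sum_{h\in C}|x_h|\le3r\}$ with pairwise $\ell_\infty$-distances greater than $\xi$ has at most $O(\sqrt L/\xi)^{3r}$ elements.*

*Proof.* Let $d=3r$, and let $u_1,\dots,u_m$ be the rows of a matrix whose columns form a basis of $V$. We use the local search of [4]. Start with a multiset $C$ of size $d$ for which $G=\sum_{h\in C}u_hu_h^\top$ is nonsingular. While some $h$ has $u_h^\top G^{-1}u_h>1$, do the following.

- Add $h$ to $C$. This more than doubles $\det G$.
- For the updated $G$, the $d+1$ values $u_j^\top G^{-1}u_j$ with $j\in C$ sum to $\dim V\le r$. Remove an index whose value is at most $1/3$. This multiplies $\det G$ by at least $2/3$.

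Each round multiplies $\det G$ by at least $4/3$. Since $2^{-\mathrm{poly}}\le\det G\le2^{\mathrm{poly}}$, there are polynomially many rounds.

At termination, put $g_h=(u_h^\top G^{-1}u_j)_{j\in C}\in\mathbb R^d$. Then $\|g_h\|_2^2=u_h^\top G^{-1}u_h\le1$. Moreover, $x_h=\langle g_h,x_C\rangle$ for all $x\in V$, where $x_C=(x_j)_{j\in C}$. Define
$$Q=\{z\in[-1,1]^d:\ |\langle g_h,z\rangle|\le1\text{ for all }h\in[m]\}.$$
This is an intersection of at most $m+d\le4m$ origin-symmetric slabs, each of half-width at least $1$.

Šidák's inequality [16] states that the standard Gaussian measure of an intersection of origin-symmetric slabs is at least the product of their measures. A slab of half-width $2\sqrt L$ has measure at least $1-e^{-2L}\ge1-\frac r{2m}\ge e^{-r/m}$. Thus $2\sqrt L\,Q$ has Gaussian measure at least $e^{-4r}$. The Gaussian density is at most $1$, so
$$\operatorname{vol}Q\ge e^{-4r}(2\sqrt L)^{-d}.$$

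Now take a set as in the statement. The bodies $x_C+\frac\xi2Q$ are pairwise disjoint, because $x_C-x'_C\in\xi Q$ implies $\|x-x'\|_\infty\le\xi$. They lie in the $\ell_1$-ball of radius $2d$, whose volume is $(4d)^d/d!\le(4e)^d$. Comparing volumes proves the lemma. ∎

The second lemma will let us guess the accumulated error.

**Lemma 3.4.** *For $\rho\in(0,1/2]$, one can compute in time $\rho^{-O(r)}\,\mathrm{poly}$ a set $N\subseteq V\cap[-6,6]^m$ of $\rho^{-O(r)}$ points such that every $y\in V\cap[-2,2]^m$ is within $\ell_\infty$-distance $\rho$ of a point of $N$.*

*Proof.* Call a finite set $W\subseteq V$ a *net* for a norm on $V$ if its points have norm at most $2$ and every point of the unit ball is within $1/4$ of $W$. By approximating the residual repeatedly, every point of the unit ball is then within $4^{-t}$ of
$$W^{(t)}:=W+4^{-1}W+\dots+4^{-(t-1)}W.$$
It suffices to find a net of size at most $33^r$ for $\ell_\infty$. We then output $2W^{(t)}$ for the least $t$ with $2\cdot4^{-t}\le\rho$.

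Choose a set $R$ of $\dim V$ coordinates that determine the vectors of $V$. Define $\|y\|_{(i)}=\max\{\|y_R\|_\infty,2^{-i}\|y\|_\infty\}$. Then $\|\cdot\|_{(0)}=\|\cdot\|_\infty$ and $\|y\|_{(i)}\le\|y\|_{(i-1)}\le2\|y\|_{(i)}$. By Cramer's rule, $\|y\|_{(i)}=\|y_R\|_\infty$ for a polynomially bounded $i$. For this norm, a grid of at most $5^r$ points is a net.

Given a net $W$ for $\|\cdot\|_{(i)}$, we obtain one for $\|\cdot\|_{(i-1)}$ as follows. In the latter norm, every point of the unit ball is within $1/8$ of $W^{(2)}$. Discard the points of $W^{(2)}$ of norm greater than $2$, and greedily choose a maximal subset of the rest with pairwise distances greater than $1/8$. This subset is a net. The balls of radius $1/16$ around its points are disjoint and lie in a ball of radius $33/16$, so it has at most $33^r$ points. Repeat until $i=0$. ∎

### 3.3 A Fast Approximate DP

The next lemma is the main step. It reduces $m$ constraints of rank $r$ to instances with $3k+1$ constraints.

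**Lemma 3.5.** *Let $\operatorname{rank}A\le r$ and $1\le k\le r\le m$. Put $\Lambda=\lceil\log(2m/k)\rceil$, and let $0<\varepsilon'\le2^{-32}(\varepsilon k/m)^4$. For some $B=(\Lambda/\varepsilon)^{O(r)}$, one can construct in time $B\cdot\mathrm{poly}$ at most $B$ nonnegative matrices with $3k+1$ rows each, with the following property. Given $\varepsilon'$-tables for these matrices, one can compute an $\varepsilon$-table for $A$ with at most $B$ sets per symbol. This takes time polynomial in $B$, the input size, and the size of the given tables.*

We use the parameters
$$\theta=\frac\varepsilon{32},\qquad\rho=\frac{\theta^2}\Lambda,\qquad\delta=\frac\rho2,\qquad\lambda=\frac{\ln(1+\theta)}\rho .$$
Let $J$ be the least integer with $\tau:=2^{-J}\le\delta k^2/(4m^2)$, and let $\eta=\theta/(J+1)$. Then $J=O(\Lambda+\log(1/\varepsilon))$, and
$$\theta\le\frac1{64},\qquad2\lambda\delta\le\theta,\qquad\lambda\ge\frac\Lambda{2\theta},\qquad\frac{9\varepsilon'}\tau\le\delta.\tag{3.1}$$
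For the last inequality, note that $\Lambda\le2m/k$ gives $\delta\ge\theta^2k/(4m)$. Together with $\tau>\delta k^2/(8m^2)$, this yields $\delta\tau/9>(\theta k/m)^4/1152\ge\varepsilon'$.

*The auxiliary matrices.* Partition $[m]$ into $k$ *groups*, each of size at most $2m/k$. Let $N$ be the set from Lemma 3.4. For $z\in N$, let $Z(z)$ consist of the indices of the $k$ largest coordinates of $z$, with ties broken arbitrarily, and put
$$w_h(z)=(1+\theta)^{\lfloor z_h/\rho\rfloor}.$$
For each $z\in N$ and each union $U$ of groups with $|U|\le k$, define a matrix $A^{z,U}$ with the following rows:

- (R1) $A_h$, for each $h\in U\cup Z(z)$;
- (R2) $\delta^{-1}\sum_{h\in G}A_h$, for each group $G$ outside $U$;
- (R3) $\sum_{h\notin U}w_h(z)A_h\big/\sum_{h\in[m]}w_h(z)$.

Pad it with zero rows to $3k+1$ rows. There are at most $2^k|N|=(\Lambda/\varepsilon)^{O(r)}$ such matrices. Let $\mathcal P$ be the union of their $\varepsilon'$-tables, where we also add to $\mathcal P(q)$ all members of $\mathcal F_q$ with at most one item.

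*Assembling the table.* With $C$ from Lemma 3.3, define the *mass* of a set by
$$\mu(S)=\frac1{6r}\sum_{h\in C}A(S)_h+\frac1{2m}\sum_{h\in[m]}A(S)_h .$$
The mass is additive, and it is a convex combination of the coordinates of the load. We use two operations on tables.

- *Combine.* For each pattern $(q;q_1,\dots,q_\ell)$, form all unions of one set from each of the lists of $q_1,\dots,q_\ell$. Put them in the new list of $q$.
- *Prune.* In each list, discard the sets of mass greater than $2$ and scan the rest by nonincreasing profit. Keep $S$ unless a previously kept set $S'$ satisfies $\|A(S')-A(S)\|_\infty\le\eta(\mu(S)+\tau)$.

Let $\mathcal R_J$ be obtained by pruning $\mathcal P$. For $j=J-1,\dots,0$, obtain $\mathcal R_j$ from $\mathcal R_{j+1}$ by combining and then pruning. The output is $\mathcal R_0$.

**Claim 3.6.** *Every pruned list has at most $(\Lambda/\varepsilon)^{O(r)}$ sets.*

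*Proof.* For $i=0,\dots,J+1$, consider the kept sets with $2^i\tau\le\mu(S)+\tau<2^{i+1}\tau$. These classes cover all kept sets. Within class $i$, the loads have pairwise distances greater than $\eta2^i\tau$ and satisfy $\sum_{h\in C}A(S)_h\le3r\cdot2^{i+2}\tau$. Divide them by $2^{i+2}\tau$ and apply Lemma 3.3 with $\xi=\eta/4$. The claim follows from $L\le\Lambda$ and $1/\eta=O(\Lambda/\varepsilon^2)$. ∎

Since patterns have at most five parts, this gives the size and time bounds of Lemma 3.5. To prove correctness, fix a symbol $q$ and a set $S\in\mathcal F_q$ with $A(S)\le\mathbf1$.

*Cutting the solution.* We build a tree of depth $J$ whose nodes are pairs of a symbol and a set. Its root is $(q,S)$. Consider a node of depth less than $J$ with set $P$. If $|P|\ge2$ and $\mu(P)>\tau$, we *split* the node by Lemma 2.2. Otherwise we give it a single child by pattern (a). Let $(q_1,P_1),\dots,(q_K,P_K)$ be the leaves. Their sets partition $S$.

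**Claim 3.7.** *We have $K\le9/\tau$, and each leaf satisfies $|P_t|\le1$ or $\mu(P_t)\le\tau$.*

*Proof.* Since $\mu(S)\le1$, induction shows that every set at depth $j$ has at most one item or mass at most $2^{-j}$. This proves the second assertion.

Among the split nodes with mass in $(2^{-i-1},2^{-i}]$, none is an ancestor of another. Their sets are therefore disjoint, and there are fewer than $2^{i+1}$ of them. Summing over $0\le i<J$ gives fewer than $2/\tau$ split nodes. Each increases the number of leaves by at most four. ∎

*Replacing the pieces.* We now show that $\mathcal P$ contains good substitutes for all leaves simultaneously.

**Claim 3.8.** *There are sets $P'_t\in\mathcal P(q_t)$ with $p(P'_t)\ge p(P_t)$ for all $t$ and $\sum_tA(P'_t)\le A(S)+11\theta\mathbf1$.*

*Proof.* We choose the sets in order. Define
$$y^t=\sum_{j\le t}\big(A(P'_j)-(1+8\theta)A(P_j)\big)\in V,\qquad\Phi(y)=\sum_{h\in[m]}e^{\lambda y_h}.$$
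We maintain the invariants
$$\Phi(y^t)\le m(1+4\lambda\varepsilon')^t,\qquad y^t\le(2\theta+3\rho+t\varepsilon')\mathbf1,\tag{3.2}$$
which hold for $t=0$. By (3.1) and Claim 3.7, we have $t\varepsilon'\le\delta$ for all $t\le K$. Thus (3.2) and $A(S)\le\mathbf 1$ imply
$$\Phi(y^t)\le me^{2\theta}\le2m,\qquad-2\cdot\mathbf1\le y^t\le3\theta\mathbf1.\tag{3.3}$$
For $t=K$, the upper bound on $y^t$ proves the claim.

Consider step $t$, and write $y=y^{t-1}$ and $x=A(P_t)$. If $|P_t|\le1$, take $P'_t=P_t$. No coordinate of $y$ increases, so (3.2) is preserved.

Otherwise $\mu(P_t)\le\tau$, and hence $\sum_hx_h\le2m\tau$. Let $U$ be the union of the groups $G$ with $\sum_{h\in G}x_h>\delta$. Then
$$|U|\le\frac{2m\tau}\delta\cdot\frac{2m}k\le k.$$
By (3.3), there is $z\in N$ with $\|z-y\|_\infty\le\rho$. Write $Z=Z(z)$ and $w_h=w_h(z)$. The choice of $U$ and the bound $x\le\mathbf1$ give $A^{z,U}(P_t)\le\mathbf1$. Let $P'_t$ be the substitute for $P_t$ in the $\varepsilon'$-table for $A^{z,U}$, and let $x'=A(P'_t)$. Rows (R1)–(R3) give
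$$x'_h\le x_h+\varepsilon'\quad(h\in U\cup Z),\qquad\quad x_h\le\delta\ \text{ and }\ x'_h\le2\delta\quad(h\notin U),\tag{3.4}$$
$$\sum_{h\notin U}w_hx'_h\le\sum_{h\notin U}w_hx_h+\varepsilon'\sum_{h\in[m]}w_h.\tag{3.5}$$

We first check the potential. Let $\varphi_h=e^{\lambda y_h}$. We have $|\rho\lfloor z_h/\rho\rfloor-y_h|\le2\rho$ and $e^{\lambda\rho}=1+\theta$, so $w_h$ and $\varphi_h$ differ by a factor of at most $(1+\theta)^2$. Hence (3.5) yields
$$\sum_{h\notin U}\varphi_hx'_h\le(1+\theta)^4\Big(\sum_{h\notin U}\varphi_hx_h+\varepsilon'\Phi(y)\Big).\tag{3.6}$$
The step multiplies $\varphi_h$ by $e^{v_h}$, where $v_h=\lambda(x'_h-(1+8\theta)x_h)$. For $h\notin U$, (3.4) gives $|v_h|\le2\lambda\delta\le\theta$, and so
$$e^{v_h}-1\le v_h+\theta|v_h|\le\lambda\big((1+\theta)x'_h-(1-\theta)(1+8\theta)x_h\big).$$
Since $\theta\le1/64$, we have $(1+\theta)^5\le1+6\theta\le(1-\theta)(1+8\theta)$. Combining this with (3.6) gives
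$$\sum_{h\notin U}\varphi_h(e^{v_h}-1)\le\lambda(1+\theta)^5\varepsilon'\Phi(y)\le2\lambda\varepsilon'\Phi(y).$$
For $h\in U$, we have $v_h\le\lambda\varepsilon'\le1$, and so $e^{v_h}-1\le2\lambda\varepsilon'$. Altogether, $\Phi(y^t)\le(1+4\lambda\varepsilon')\Phi(y)$.

Next we check the coordinates. If $h\in Z$, then $y_h$ grows by at most $\varepsilon'$, as required. If $h\notin Z$, then each of the $k$ indices $j\in Z$ satisfies $y_j\ge y_h-2\rho$. By (3.3), $ke^{\lambda(y_h-2\rho)}\le2m$, and therefore
$$y_h\le\Lambda/\lambda+2\rho\le2\theta+2\rho.$$
By (3.4), this coordinate grows by at most $\max\{\varepsilon',2\delta\}=\rho$. This proves (3.2). ∎

*Proof of Lemma 3.5.* We show by downward induction on $j$ that each node at depth $j$ can be assigned a set from the list of its symbol in $\mathcal R_j$, such that the assigned profits sum to at least $p(S)$ and the assigned loads sum to at most
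$$A(S)+\big(11\theta+11\eta(J-j+1)\big)\mathbf1 .$$

First assign sets from the lists before pruning. For $j=J$, use Claim 3.8. For $j<J$, give each node the union of the sets assigned to its children, which the combine step generates. In both cases the loads sum to at most $A(S)+(11\theta+11\eta(J-j))\mathbf1\le2\cdot\mathbf1$. The masses therefore sum to at most $2$, and no assigned set is discarded because of its mass.

If pruning removes an assigned set, replace it by the kept set responsible for the removal. No profit decreases. There are at most $K\le9/\tau$ nodes at depth $j$, so each coordinate of the total load grows by at most $\eta(2+K\tau)\le11\eta$. This completes the induction.

For $j=0$, we obtain $S'\in\mathcal R_0(q)$ with $p(S')\ge p(S)$ and $A(S')\le A(S)+22\theta\mathbf1\le A(S)+\varepsilon\mathbf1$. ∎

It remains to solve the recursion.

*Proof of Theorem 3.1.* We first prove the bound $(1/\varepsilon)^{O(m)}\,\mathrm{poly}$. Replacing $\varepsilon$ by $\varepsilon^{32}$, we may assume $\varepsilon\le2^{-32}$. If $m\le4$, use Lemma 3.2. Otherwise apply Lemma 3.5 with
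$$r=m,\qquad k=\lceil\varepsilon m\rceil,\qquad\varepsilon'=\varepsilon^9,$$
and compute the auxiliary tables recursively. This is allowed because $k/m\ge\varepsilon$.

Put $\Psi=m\log(1/\varepsilon)$. Since $\Lambda\le2/\varepsilon$, there are $2^{O(\Psi)}$ recursive calls. They all have the same value $\Psi'=9(3k+1)\log(1/\varepsilon)$.

- If $\varepsilon m>1$, then $3k+1\le7\varepsilon m$, and so $\Psi'\le63\varepsilon\Psi\le\Psi/2$.
- If $\varepsilon m\le1$, then $3k+1=4$. The recursive calls are base cases, and $\Psi'\le8\Psi$.

The values $\Psi_0,\Psi_1,\dots$ of the successive levels thus sum to at most $10\Psi_0$. Hence the whole recursion has $2^{O(\Psi_0)}$ calls.

All calls use the same program. Keep the entries of each matrix over a common denominator. Forming (R1)–(R3) then adds $(m/\varepsilon)^{O(1)}$ bits per entry, for the current $m$ and $\varepsilon$, so all bit lengths remain within $2^{O(\Psi_0)}\,\mathrm{poly}$. By Lemmas 3.2 and 3.5, the same bound holds for the size of each returned table and for the work of each call outside its recursive calls. This proves the first bound.

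Now let $r$ and $L$ be as in the theorem. Apply Lemma 3.5 once, with $k=\lceil r/L\rceil$. Then $m/k\le L2^L\le4^L$. Hence $\Lambda=O(L)$, and we may take $\varepsilon'=2^{-32}(\varepsilon4^{-L})^4$. By the first bound, each of the $(L/\varepsilon)^{O(r)}$ auxiliary tables takes time
$$2^{O((r/L+1)(L+\log(1/\varepsilon)))}\,\mathrm{poly}=(1/\varepsilon)^{O(r)}\,2^{O(L)}\,\mathrm{poly}.$$
Since $2^L\le4m$, the theorem follows. ∎

### 3.4 Obtaining a Feasible Solution

We now prove part 2 of Theorem 1.4, and with it Theorem 1.1. Put
$$\alpha=\varepsilon/4,\qquad D_h=\max_ia_{i,h},\qquad\omega_h=\alpha b_h/\Delta.$$
Call constraint $h$ *fine* if $D_h\le\alpha b_h/(8\ln(4M))$. By assumption, every other constraint has $D_h\le\Delta$. We call it *low* if $\omega_h<64L$, and *high* otherwise. A constraint $h$ is *tight* for a set $S$ if $\sum_{i\in S}a_{i,h}>(1-\alpha/2)b_h$.

**Lemma 3.9.** *There is a set $S^*\subseteq\mathsf{OPT}^+$ with $p(S^*)\ge(1-2\alpha)\mathsf{opt}^+$ such that no fine constraint is tight, and the set $H^*$ of tight high constraints satisfies $\sum_{h\in H^*}\omega_h\le r$.*

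*Proof.* Delete each item of $\mathsf{OPT}^+$ independently with probability $\alpha$. By Markov's inequality, the profit condition fails with probability at most $1/2$.

A constraint with $D_h=0$ is never tight, so fix $h$ with $D_h\ge1$. For the analysis, add dummy items of coefficient $1$ until the load in this constraint is exactly $b_h$, and delete them in the same way. The deleted load is a sum of independent variables in $[0,D_h]$ with mean $\alpha b_h$. If $h$ is tight, this sum is below half its mean. By the Chernoff bound,
$$\mathbb P[h\text{ is tight}]\le\exp\big(-\alpha b_h/(8D_h)\big).$$
Thus some fine constraint is tight with probability at most $1/4$.

For the high constraints, we use $\omega e^{-\omega/16}\le6$ and $e^{-4L}\le2^{-4}2^{-L}\le r/(32M)$ to get
$$\mathbb E\Big[\sum_{h\in H^*}\omega_h\Big]\le\sum_{h\text{ high}}\omega_he^{-\omega_h/8}\le6Me^{-4L}\le\frac{3r}{16}.$$
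The last condition therefore fails with probability at most $3/16$. The three failure probabilities sum to less than $1$. ∎

*Proof of Theorem 1.4, part 2.* Enumerate all sets $H$ of high constraints with $\sum_{h\in H}\omega_h\le r$. Each has size at most $t:=r/(64L)$. The number of subsets of $[M]$ of size at most $t$ is at most $(eM/t)^t=2^{O(Lt)}=2^{O(r)}$.

For each $H$, we add exact counters for the constraints in $H$ to the program of Lemma 2.1. The new states are pairs $(s,v)$ with $v\in\prod_{h\in H}\{0,\dots,b_h\}$, and the root is $(s_0,(b_h)_{h\in H})$. A production $s\to Y$ gives $(s,v)\to Y$ whenever the load of $Y$ on $H$ is at most $v$. A production $s\to s's''$ gives $(s,v)\to(s',v')(s'',v'')$ whenever $v'+v''=v$.

The new program is proper, and its root derives exactly the sets in $\mathcal F$ that satisfy the constraints in $H$. By Bernoulli's inequality, the number of counter values is
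$$\prod_{h\in H}(1+\omega_h\Delta/\alpha)\le\prod_{h\in H}(1+\Delta/\alpha)^{\omega_h}\le(1+\Delta/\alpha)^r .$$

Apply Theorem 3.1 to this program and the matrix $(a_{i,h}/b_h)$, with precision $\varepsilon^*=\alpha/(64\Delta L)$. Return the most profitable feasible set in the root lists over all $H$. The total running time is $(\Delta L/\varepsilon)^{O(r)}(\tilde nT)^{O(1)}$.

For $H=H^*$, the root derives $S^*$. Let $S'$ be its substitute in the table. Then
$$p(S')\ge(1-\varepsilon/2)\mathsf{opt}^+\ge\mathsf{opt}^+/(1+\varepsilon),$$
and $S'$ satisfies every constraint $h$:

- If $h\in H^*$, the counters enforce it.
- If $h$ is low, the load of $S'$ is an integer that is at most $b_h+\varepsilon^*b_h<b_h+1$.
- Otherwise $h$ is not tight for $S^*$, so the load of $S'$ is at most $(1-\alpha/2+\varepsilon^*)b_h\le b_h$. ∎

## 4 Hardness of approximation

We use the same hypothesis as [1], in the formulation of [6]. The deterministic version is analogous.

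**Conjecture 4.1** (Randomized Gap-ETH). There are constants $\kappa,D>0$ and $\gamma\in(0,1)$ with the following property. Consider 3-SAT formulas with $\nu$ variables and $m\le D\nu$ clauses. No algorithm with running time $O(2^{\kappa\nu})$ distinguishes, with probability at least $2/3$, satisfiable formulas from those in which every assignment satisfies fewer than $(1-\gamma)m$ clauses.

The reduction in [1] spends one constraint per clause. We let two constraints check $\Theta(\log(1/\varepsilon))$ literal occurrences at once, by encoding truth values as binary digits. Digit encodings are a standard device in lower bounds for integer programs; see, e.g., [12].

*Proof of Theorem 1.3.* In the problem Pack, the items are partitioned into *options*, and the options into *menus*. A set is feasible if it meets at most one option of each menu. A unary packing DP solves this problem exactly by visiting the menus in order and selecting one option from each.

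Let $\varepsilon\le\varepsilon_0:=(\gamma/16)^2$ and $\ell=\lfloor\log(\gamma/(8\varepsilon))\rfloor$. Then $\ell\ge\frac12\log(1/\varepsilon)$. Take a formula with $m\ge\ell$ clauses, and partition its $3m$ literal occurrences into $g=\lceil3m/\ell\rceil\le4m/\ell$ nonempty blocks of size at most $\ell$. Within each block $\beta$, give the occurrences $o$ the distinct weights $w_o=1,2,4,\dots$, and let $W_\beta<2^\ell$ be their sum.

For each block we create two cardinality constraints, on sets $I^0_\beta$ and $I^1_\beta$, each with budget $W_\beta$. All profits are $1$. Writing $\beta(o)$ for the block of $o$, the menus are as follows.

- Each variable has a menu with one option per value $\sigma\in\{0,1\}$. For each occurrence $o$ of the variable, this option contains $w_o$ new items in $I^\sigma_{\beta(o)}$.
- Each clause has a menu with one option for each way of choosing variable values $\sigma'_o$ at its three occurrences that makes some literal true. For each of these occurrences $o$, the option contains $w_o$ new items in $I^{1-\sigma'_o}_{\beta(o)}$.

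The constraints are disjoint. Their budgets sum to $P:=2\sum_\beta W_\beta\le2^{\ell+1}g$. If the formula is satisfiable, choose all options according to a satisfying assignment. This fills each constraint exactly, so $\mathsf{opt}^+=P$.

Conversely, take a feasible solution of profit at least $(1-\varepsilon)P$. In each menu, fix an option that contains all items selected from that menu. This defines an assignment of the variables. For each occurrence $o$, it also defines a value $\sigma_o$ from the variable menu and a value $\sigma'_o$ from the clause menu.

At most $\varepsilon P$ blocks have a constraint that is not filled. Let $\beta$ be any other block. The fixed options contain exactly $2W_\beta$ items of $I^0_\beta\cup I^1_\beta$, so all of them are selected. Counting those in $I^1_\beta$ gives
$$\sum_{o\in\beta}w_o(\sigma_o+1-\sigma'_o)=W_\beta .$$
By uniqueness of binary expansions, $\sigma_o=\sigma'_o$ for all $o\in\beta$. Hence every clause that the assignment violates has an occurrence in one of at most $\varepsilon P$ blocks. The number of such clauses is at most
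$$\ell\varepsilon P\le8\varepsilon2^\ell m\le\gamma m.$$

A $(1+\varepsilon)$-approximation therefore distinguishes the two cases of Conjecture 4.1. For fixed $\varepsilon$, the instance has polynomial size and $M=2g\le16D\nu/\log(1/\varepsilon)$ constraints. With $c=\kappa/(32D)$, a running time of $(1/\varepsilon)^{cM}\tilde n^{O(1)}$ is at most $2^{\kappa\nu/2}\nu^{O(1)}$, a contradiction. ∎
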